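# Tight Approximability of Fixed-Fleet Trip-Vehicle Assignment under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RIDE-SHARING ASSIGNMENT PROBLEM, $n$ requests must be divided among $m$ vehicles, at most $k$ per vehicle, so that the total travel distance is minimized. Zhao, Xiao, and Su gave an $\mathcal O(\sqrt m)$-approximation algorithm for $n=mk$. We prove that this ratio is optimal up to a constant factor, assuming the Small-Set Expansion Hypothesis. Under this hypothesis, there is an absolute constant $c>0$ such that, for every sufficiently large fixed $m$ and with $k$ part of the input, approximation within $c\sqrt m$ is NP-hard. This holds even in the Euclidean plane with a single depot. The same instances show that the known $\mathcal O(\sqrt{n/k})$ ratio for non-preemptive dial-a-ride is optimal under the hypothesis. More generally, for requests with a fixed number $d\ge2$ of stops and a fixed fleet, we give an algorithm and a matching conditional lower bound of order $m^{1-1/d}$, for both $n=mk$ and $n<mk$.

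## Introduction

Passengers can share a vehicle cheaply when their origins lie along one short route and their destinations lie along another. Either condition alone leads to a familiar clustering problem. The difficulty of ride-sharing is that both must hold for the same groups.

The RIDE-SHARING ASSIGNMENT PROBLEM (RSAP) (Bei and Zhang 2018) isolates this difficulty. Its input is a metric space, $m$ vehicles with initial locations, a capacity $k$, and $n\le mk$ requests, each with an origin and a destination. A solution must meet three conditions:

- Every request is assigned to one vehicle.
- No vehicle receives more than $k$ requests.
- Each vehicle follows a route from its initial location that visits the origin of each of its requests before the destination.

The cost is the total length of the routes. We also study the $d$-RSAP, in which a request is a sequence of $d\ge 2$ *stops* that its vehicle must visit in order. The RSAP is the case $d=2$.

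For $n=mk$, Zhao, Xiao, and Su (2026) obtained the ratio $\mathcal O(\sqrt{n/k})=\mathcal O(\sqrt m)$. Their algorithm computes a light forest and then repeatedly halves the requests, alternating between origins and destinations. The halving makes no attempt to find requests that fit together unusually well. One might therefore expect a stronger relaxation, or the geometry of the plane, to give a much better ratio. We show that, under a standard complexity hypothesis, neither can improve it by more than a constant factor.

### Related Work

Bei and Zhang (2018) gave a 2.5-approximation for $k=2$ and $n=2m$. Luo and Spieksma (2022) proved APX-hardness and gave the ratio $2k-1$ for general $k$. Luo et al. (2022) obtained $\mathcal O(\sqrt k)$ when $n=mk$ and $k$ is a power of two. Zhao, Xiao, and Su (2026) achieved $\mathcal O(\min\{\sqrt k,\sqrt{n/k}\})$ for $n=mk$ and $\mathcal O(\sqrt k\log\max\{n,m\})$ for $n<mk$.

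In the non-preemptive *dial-a-ride problem* (DaRP), one vehicle serves all requests, carries at most $k$ at a time, and unloads each only at its destination (Charikar and Raghavachari 1998). Gupta et al. (2010) related it to *Steiner $k$-forest*, which asks for a lightest forest connecting $k$ of $n$ given pairs. Zhao and Xiao (2026a) gave an $\mathcal O(\sqrt{n/k})$-approximation for the DaRP.

Known lower bounds are much smaller. For the DaRP on stars, Zhao and Xiao (2026b) excluded the ratio $k^{1/(\log\log k)^{c}}$ for some $c$ under the Exponential Time Hypothesis (ETH), and $k^{o(1)}$ under quantitative Gap-ETH. For Steiner $k$-forest, Chlamtáč (2026) gave sum-of-squares and average-case evidence that the exponent in $\sqrt k$ is optimal. These results do not determine the dependence on $n/k$.

We use the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). The closest earlier reductions are those of Raghavendra, Steurer, and Tulsiani (2012) for graph partitioning and of Ghoshal and Lee (2022) for biased constraint satisfaction and dense subhypergraphs.

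### Our Contributions

Our results are as follows (see Table 1).

1. **A tight lower bound in the plane.** Under the SSEH, for every fixed $d$ and every sufficiently large fixed $m$, the $d$-RSAP is NP-hard to approximate within $c_d\,m^{1-1/d}$, where $c_d>0$ depends only on $d$. The instances lie in the Euclidean plane and have one depot (Theorem 1).

2. **Related problems.** Under the SSEH, for fixed $n/k$, the lower bound $\Omega(\sqrt{n/k})$ also holds in the plane for the DaRP, Steiner $k$-forest, and the RSAP with the total latency objective (Theorem 2).

3. **A matching algorithm.** The $d$-RSAP has an $\mathcal O(d\lceil n/k\rceil^{1-1/d})$-approximation algorithm. It runs in polynomial time if $n=mk$ or if $m$ is fixed (Theorem 3).

| Problem | Upper bound | Lower bound under the SSEH |
|---|---|---|
| RSAP, $n=mk$ | $\mathcal O(\sqrt m)$, Zhao, Xiao, and Su (2026) | $\Omega(\sqrt m)$, **this paper** |
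| RSAP, $n<mk$ | $\mathcal O(\sqrt m)$, **this paper** | $\Omega(\sqrt m)$, **this paper** |
| DaRP | $\mathcal O(\sqrt{n/k})$, Zhao and Xiao (2026a) | $\Omega(\sqrt{n/k})$, **this paper** |
| $d$-RSAP | $\mathcal O(d\,m^{1-1/d})$, **this paper** | $\Omega_d(m^{1-1/d})$, **this paper** |

Table 1: Approximation bounds for fixed $m$ (fixed $n/k$ for the DaRP), with $k$ part of the input.

In our hard instances, $k$ is much larger than $m$. The lower bounds therefore concern the dependence on the fleet size. They do not show that the ratios $\mathcal O(\sqrt k)$ or $\mathcal O(n^{1/4})$ are optimal.

## Notation

We write $w$ for the metric, $\mathrm{OPT}$ for the optimal cost, and $[t]$ for $\{1,\dots,t\}$. Different stops may have the same location. For a random variable $Y$, let $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Functions on finite sets are regarded as random variables under the uniform distribution.

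Let $H=(V,E)$ be a regular undirected graph, and let $\mu(X)=|X|/|V|$. For $X,Y\subseteq V$, let $H(X,Y)$ be the probability that a uniform vertex lies in $X$ and a uniform neighbor of it lies in $Y$. The problem $\mathrm{SSE}(\eta,\delta)$ is to distinguish two cases:

- **YES:** some set $S$ with $\mu(S)=\delta$ has $H(S,V\setminus S)\le\eta\delta$.
- **NO:** every set $S$ with $\mu(S)=\delta$ has $H(S,S)\le\eta\delta$.

**Hypothesis (SSEH; Raghavendra and Steurer 2010).** *For every $\eta>0$, there is a $\delta>0$ such that $\mathrm{SSE}(\eta,\delta)$ is NP-hard.*

We may assume that $\delta|V|$ is an integer and at least 2, since other instances are trivial.

We use the inequality of von Bahr and Esseen (1965). If $Z_1,\dots,Z_b$ are independent with mean zero and $1\le p\le2$, then
$$\mathbb E\Big|\sum_i Z_i\Big|^p\le 2\sum_i\mathbb E|Z_i|^p. \tag{1}$$

## Hardness in the Plane

Fix $d\ge2$ and $m\ge2$. We reduce $\mathrm{SSE}(\eta,\delta)$ to the $d$-RSAP with $m$ vehicles.

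The main idea is to spread the reduction over many length scales. The locations are the leaves of a forest, drawn as nested squares. Every node carries a word built from vertices of $H$, and requests join leaves with equal words. The drawing discounts the cost of level $j$ by $(2s)^{-j}$, for a constant $s$.

In the YES case, the words can be colored so that a subtree of height $j$ sees only $\mathcal O(js^j)$ colors on average. The costs of the levels then form a convergent series. In the NO case, each level shrinks the large values of any function of the words by the factor $2s$, which cancels the discount. These constants do not depend on $m$, and this is why the reduction loses no logarithmic factor.

Shuffled tuples of vertices, decoded through a coordinate in the non-expanding set, come from Raghavendra and Steurer (2010) and Raghavendra, Steurer, and Tulsiani (2012). Our coloring is a form of min-wise hashing (Broder 1997). Lemmas 4 and 5 adapt the usual inductive proof of hypercontractivity (O'Donnell 2014). The new ingredients are the hierarchy and its analysis in Lemma 6.

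### The Construction

The following constants depend only on $d$:
$$s=32d,\qquad \sigma=\frac1{2s},\qquad b=(12/\sigma)^{2d},\qquad \lambda=\sigma b,\qquad C=(3/\sigma)^{2d}.$$
Both $\sqrt b$ and $\lambda$ are integers, and $\lambda\ge2\sqrt b$.

Let $J$ be the least integer with $\sigma^J\le1/m$. Put
$$\xi=\sigma^{2dJ}/9,\qquad L=\lceil\max\{16/\xi,\ bJ,\ m\}\rceil .$$
Choose $\eta>0$ so that
$$2b^JJL\eta\le1\qquad\text{and}\qquad 272\,s^Jm^2L^5\sqrt\eta\le\xi, \tag{2}$$
and let $\delta$ be given by the SSEH. Finally, let $R_j=s^j\lceil L/\delta\rceil$ for $0\le j\le J$, so that
$$Ls^j\le R_j\delta\le2Ls^j. \tag{3}$$

A *symbol* is an element of $\Sigma=V\times[mL]$. We call its two entries its *vertex* and its *mark*. A *word of height $j$* is an element of $\Sigma^{R_j}$. A random *child* of a word of height $j+1$ is produced in three steps:

1. Divide the word into $R_j$ consecutive blocks of $s$ symbols, and choose one uniform symbol from each block.
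2. Replace the vertex of each chosen symbol by a uniform neighbor in $H$, keeping its mark.
3. List the resulting symbols in uniformly random order.

All choices are independent. A child of a uniform word is again uniform.

The reduction is given in Algorithm 1.

> **Algorithm 1: REDUCE**
>
> **Input:** A regular graph $H$.
> **Output:** A $d$-RSAP instance in the plane.
>
> 1. Consider the following random labeling of the complete $b$-ary tree of height $J$. The root receives a uniform word of height $J$. The children of each node receive independent random children of its word.
> 2. Form a forest with $m$ copies of the labeled tree for every outcome of the random choices. Let it have $T$ trees and $N=Tb^J$ leaves. Set $D=T\lambda^J=N\sigma^J$.
> 3. Give each node $v$ of height $j$ two concentric axis-parallel squares $Q_v$ and $Q_v^+$, with sides $\lambda^j$ and $2\lambda^j$. Pack the squares $Q^+$ of its children in a $\sqrt b\times\sqrt b$ array inside $Q_v$. Represent each leaf by the center of its square.
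> 4. Put the squares $Q^+$ of the roots side by side in $[0,2D]\times[0,2\lambda^J]$. This is *row* 1. For $i\in[d]$, row $i$ is its translate by $(0,3(i-1)D)$.
> 5. For every $d$-tuple $(x_1,\dots,x_d)$ of leaves with the same word, repetitions allowed, create a request whose $i$-th stop is the copy of $x_i$ in row $i$.
> 6. Place $m$ vehicles at $(0,0)$, and set $k=n/m$.

Every choice in Line 1 is uniform over a set whose size does not depend on earlier choices, so all outcomes are equally likely. The number of choices is constant, so the reduction takes polynomial time.

The subtree of a uniformly chosen node of height $j$ is distributed as the random labeling started at height $j$. In particular, every word of height 0 labels the same number $h$ of leaves. Hence every such word gives $h^d$ requests, and $n=Nh^{d-1}$ is divisible by $m$.

A set $X$ of leaves *touches* a node if the subtree of that node contains a leaf of $X$. Let $a_j(X)$ be the fraction of nodes of height $j$ that $X$ touches, and define
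$$\operatorname{cost}(X)=\sum_{j=0}^J\sigma^ja_j(X).$$
This function is monotone and subadditive. A *network* is a connected union of finitely many line segments.

**Lemma 1.** *Let $X$ be a set of leaves.*

*(a) Some closed route from $(0,0)$ visits the copies of $X$ in rows $1,\dots,d$, in this order, and has length at most $2d\lambda N\operatorname{cost}(X)+10dD$.*

*(b) If a network of length $\ell$ meets two rows and contains the copy of $X$ in some row, then $\ell\ge D$ and $\ell\ge N\operatorname{cost}(X)/2$.*

*Proof.* There are $N/b^j$ nodes of height $j$. Thus $N\operatorname{cost}(X)$ is the sum of $\lambda^{\mathrm{height}(v)}$ over all touched nodes $v$.

For (a), travel up the vertical axis and back, with a round trip along the center line of each row. This has length at most $10dD$ and passes the centers of all roots. At each touched root, make a depth-first traversal of the centers of its touched descendants. The center of a node of height $j$ is within $\lambda^{j+1}$ of its parent's center. The traversals therefore add at most $2\lambda N\operatorname{cost}(X)$ per row.

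For (b), different rows are at distance at least $D$. If $v$ is touched and has height $j$, the network contains a point of $Q_v$ and a point outside $Q_v^+$. It thus has length at least $\lambda^j/2$ in the open frame between the two squares. The frames of different nodes are disjoint, so these lengths add. □

### The YES Case

**Lemma 2.** *If $H$ is a YES instance, there is a solution with closed routes of total length at most $KN$, where $K=24d\lambda(b+1)+10d$.*

*Proof.* Let $S$ be the promised set, and call a symbol *special* if its vertex is in $S$. The *color* of a word of height 0 is the smallest mark of its special symbols, or $\infty$ if it has none. Leaves and requests inherit the colors of their words.

For a uniform word, (3) gives
$$\Pr[\text{color}=t]\le\frac{R_0\delta}{mL}\le\frac2m,\qquad
\Pr[\text{color}>t]=\Big(1-\frac{\delta t}{mL}\Big)^{R_0}\le e^{-t/m} \tag{4}$$
for all integers $0\le t\le mL$. The color $\infty$ has probability at most $e^{-L}\le1/m$. Hence each color has at most $2k$ requests.

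Let $X_t$ be the set of leaves of color $t$. Then $\sum_ta_j(X_t)$ is the expected number of leaf colors in the subtree of a uniform node $v$ of height $j$. We bound this number.

Each symbol of a leaf below $v$ descends from a symbol of $v$ with the same mark. Call the leaf *exceptional* if its color exceeds $mbj$, or if one of its special symbols descends from a non-special symbol of $v$. Note that $mbj\le mL$.

For a fixed position in the leaf's word, the vertices along the line of descent form a stationary random walk of $j$ steps. This walk enters $S$ from outside with probability at most $j\eta\delta$. By (2)–(4), the expected number of exceptional leaves below $v$ is at most
$$b^j\big(e^{-bj}+R_0j\eta\delta\big)\le2 .$$

The color of every other leaf is the mark of a special symbol of $v$, and this mark is at most $mbj$. The expected number of such symbols is $R_j\delta\cdot bj/L\le2bjs^j$. Therefore,
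$$\sum_t\operatorname{cost}(X_t)\le\sum_{j\ge0}\sigma^j\,(2bjs^j+2)\le4b+4. \tag{5}$$

Sort the requests by color, and give consecutive blocks of $k$ requests to the vehicles. Each color meets at most three blocks. Route each vehicle by Lemma 1(a), applied to the union of the sets $X_t$ of its colors. By subadditivity and (5), the total length is at most $2d\lambda N\cdot3(4b+4)+10dmD$. This is at most $KN$, since $mD\le N$. □

### The NO Case

In this subsection, $H$ is a NO instance. Put
$$p=\frac d{d-1},\qquad r=\frac{2d}{2d-1},\qquad \rho=\frac2s .$$
Then $1<r<p\le2$, $\ \frac1r-\frac1p=\frac1{2d}$, and $\rho\le\frac{r-1}8$.

We first extend the expansion property to two steps and to somewhat larger sets.

**Lemma 3.** *Let $M\ge1$ and $\mu(X),\mu(Y)\le M\delta$. If $y_1,y_2$ are independent uniform neighbors of a uniform vertex, then $\Pr[y_1\in X,\ y_2\in Y]\le17M^2\sqrt\eta\,\delta$.*

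*Proof.* Let $Z$ be the set of vertices with more than a $\sqrt\eta$ fraction of their neighbors in $X$. By Markov's inequality, $\mu(Z)\le M\delta/\sqrt\eta$. The probability in question is at most $\sqrt\eta\,\mu(Y)+H(Z,Y)$.

Partition $Z$ and $Y$ into pieces of size at most $\lfloor\delta|V|/2\rfloor$. This bound is at least $\delta|V|/3$, so $4M/\sqrt\eta$ pieces suffice for $Z$ and $4M$ pieces suffice for $Y$. Any two pieces lie in a common set of measure $\delta$, so they contribute at most $\eta\delta$ to $H(Z,Y)$. Hence $H(Z,Y)\le16M^2\sqrt\eta\,\delta$, and the lemma follows. □

A *linked pair* consists of two symbols with the same uniform mark, whose vertices are distributed as in Lemma 3 independently of the mark. A *shared pair* is a linked pair with probability $\rho$, and a pair of independent uniform symbols otherwise.

**Lemma 4.** *Let $g_1,g_2:\Sigma\to[1/L,2]$ have variance at most $1/R_0$. For a shared pair $(a,a')$,*
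$$\mathbb E\big[(g_1(a)g_2(a'))^{1/r}\big]\le(\mathbb Eg_1\cdot\mathbb Eg_2)^{1/r}+68m^2L^4\sqrt\eta\,\delta .$$

*Proof.* Let $z_i=(g_i/\mathbb Eg_i)^{1/r}-1$ and $e_i=-\mathbb Ez_i$. Then $z_i\ge-1$, and $0\le e_i\le1$ by Jensen's inequality. For $z\ge-1$, define
$$\psi(z)=(1+z)^r-1-rz,\qquad \chi(z)=\min\{z^2,|z|\}.$$

We have $\psi(0)=\psi'(0)=0$ and $\psi''\ge r(r-1)/2$ on $(-1,1]$. By convexity, $\psi(z)\ge z\psi(1)$ for $z\ge1$. Hence $\psi\ge r(r-1)\chi/4$ throughout. Since $\mathbb E\psi(z_i)=re_i$, we obtain
$$\rho\,\mathbb E\chi(z_i)\le e_i/2. \tag{6}$$

Write $z_1=z_1(a)$ and $z_2=z_2(a')$, and let $\mathcal E$ be the event that both exceed 1. Outside $\mathcal E$, we have $z_1z_2\le\chi(z_1)+\chi(z_2)$. Let $\mathbb E_{\rm link}$ denote expectation over a linked pair. By (6) and $e_1e_2\le(e_1+e_2)/2$,
$$\begin{aligned}
\mathbb E[(1+z_1)(1+z_2)]&=1-e_1-e_2+(1-\rho)e_1e_2+\rho\,\mathbb E_{\rm link}[z_1z_2]\\
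&\le1+\mathbb E_{\rm link}[z_1z_2\mathbf 1_{\mathcal E}].
\end{aligned}$$
Multiply by $(\mathbb Eg_1\cdot\mathbb Eg_2)^{1/r}$. Since $g_1,g_2\le2$, the last term becomes at most $4\Pr_{\rm link}[\mathcal E]$.

If $z_i>1$, then $g_i>2\,\mathbb Eg_i$. By Chebyshev's inequality, this holds for at most an $L^2/R_0$ fraction of $\Sigma$. The vertices of these symbols form a set of measure at most $mL\cdot L^2/R_0\le mL^2\delta$. Lemma 3 with $M=mL^2$ completes the proof. □

Next, we pass from symbols to words.

**Lemma 5.** *Let $0\le j<J$, and let $A,A'$ be independently sampled children of the same uniform word of height $j+1$. Every $F:\Sigma^{R_j}\to[0,1]$ satisfies*
$$\mathbb E[F(A)F(A')]\le\|F\|_r^2+\xi .$$

*Proof.* Averaging $F$ over all permutations of the positions preserves the left side and does not increase $\|F\|_r$. So we may assume that $F$ is symmetric, and omit the shuffling of the children.

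The pairs $(A_i,A'_i)$ are now independent. Each is linked with probability $1/s$ and consists of independent uniform symbols otherwise. Equivalently, a fair coin decides for each position whether it holds a shared pair or is *private*, meaning that its two symbols are independent.

By Chebyshev's inequality, fewer than $R_j/4$ positions are private with probability at most $4/R_j\le4/L$. Condition on coin outcomes with at least $R_j/4$ private positions. By symmetry, we may assume that the shared positions are $1,\dots,t$.

Let $\Phi=F^r+1/L$, and let $\Phi_i$ be its conditional expectation given the first $i$ symbols. Take $i\le t$ and fix the first $i-1$ symbols. Then $\Phi$ is a symmetric function of at least $R_j/4$ independent symbols, with variance at most $1/4$. Its centered conditional expectations given the individual symbols are orthogonal and have equal variances, whose sum is at most $1/4$. Hence $\Phi_i$, as a function of the $i$-th symbol, has variance at most $1/R_j\le1/R_0$.

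Set $E_i=\mathbb E[(\Phi_i(A)\Phi_i(A'))^{1/r}]$. Applying Lemma 4 conditionally on the first $i-1$ pairs gives
$$E_i\le E_{i-1}+68m^2L^4\sqrt\eta\,\delta\qquad(1\le i\le t).$$
Jensen's inequality on the private positions gives $\mathbb E[F(A)F(A')]\le E_t$. Moreover,
$$E_0=(\mathbb EF^r+1/L)^{2/r}\le\|F\|_r^2+4/L .$$
Since $t\delta\le2Ls^J$, the total error, including the excluded coin outcomes, is at most $8/L+136s^Jm^2L^5\sqrt\eta$. This is at most $\xi$ by (2) and the choice of $L$. □

For a set $X$ of leaves and a word $A$ of height 0, let $f_X(A)$ be the fraction of the leaves labeled $A$ that belong to $X$. The following key lemma says that a cheap set cannot concentrate on few words.

**Lemma 6.** *Every set $X$ of leaves satisfies $\|f_X\|_d\le\sigma^J+C\operatorname{cost}(X)$.*

*Proof.* Write $f=f_X$, and assume $\|f\|_d>\sigma^J$, since otherwise there is nothing to prove. Let
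$$\varphi=f^{d-1},\qquad \beta=\|\varphi\|_p=\|f\|_d^{\,d-1},\qquad \beta_j=\sigma^j\beta .$$
For $j\le J$, we have $\beta_j\ge\sigma^{dJ}=3\sqrt\xi$.

We define two values at each node, from the leaves upward. At a leaf, $Y(v)$ is the value of $\varphi$ on its word. At any other node, $Y(v)$ is the average of $W$ over its children. At every node of height $j$,
$$W(v)=\max\{0,\ Y(v)-C\beta_j\}.$$
All these values lie in $[0,1]$ and depend only on the words in the subtree of $v$. Let $Y_j$ and $W_j$ be the values at a uniform node of height $j$.

We first prove by induction that
$$\|Y_j\|_p\le\beta_j\qquad(0\le j\le J). \tag{7}$$
This holds for $j=0$. Suppose it holds for some $j<J$. Then $\|W_j\|_p\le\beta_j$, and Markov's inequality gives $\Pr[W_j>0]\le1/C$. By Hölder's inequality,
$$\|W_j\|_r\le\|W_j\|_p\,\Pr[W_j>0]^{1/(2d)}\le\beta_{j+1}/3 .$$
Let $F(A)$ be the conditional expectation of $W_j$ given that the node has word $A$. Then $\|F\|_r\le\beta_{j+1}/3$ as well.

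Take a uniform node of height $j+1$. Given its word, the values of $W$ at its $b$ children are independent and identically distributed. Let $Z$ be their conditional mean. In the notation of Lemma 5, $\mathbb EZ^2=\mathbb E[F(A)F(A')]$, so
$$\|Z\|_p\le\|Z\|_2\le\|F\|_r+\sqrt\xi\le2\beta_{j+1}/3 .$$
The deviation of one child's value from $Z$ has $p$-norm at most $2\beta_j$. Applying (1) conditionally on the parent's word gives
$$\|Y_{j+1}-Z\|_p\le2^{1/p}\,b^{1/p-1}\cdot2\beta_j\le4b^{-1/d}\beta_j\le\beta_{j+1}/3 .$$
Adding the last two bounds proves (7).

We now relate $W$ to the set $X$. For a node $v$ of height $j$, let $\Psi(v)$ be the average of $\mathbf 1[x\in X]\,\varphi(\text{word of }x)$ over the leaves $x$ in its subtree. For $i\le j$, let $a_i(v)$ be the fraction of nodes of height $i$ in that subtree that $X$ touches. We claim that
$$\Psi(v)\le W(v)+C\sum_{i=0}^j\beta_i\,a_i(v). \tag{8}$$

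If $v$ is not touched, then $\Psi(v)=0$ and (8) holds. Otherwise $a_j(v)=1$. In this case $\Psi(v)\le Y(v)+C\sum_{i<j}\beta_ia_i(v)$, by definition at a leaf and by averaging (8) over the children at any other node. Since $Y(v)\le W(v)+C\beta_j$, claim (8) follows by induction.

Average (8) over the roots. The left side becomes $\mathbb E[f\varphi]=\beta\|f\|_d$. By (7), the right side is at most $\beta\sigma^J+C\beta\operatorname{cost}(X)$. Dividing by $\beta$ proves the lemma. □

**Lemma 7.** *A network of length $\ell$ contains all stops of at most $(3C\ell/N)^d\,n$ requests.*

*Proof.* We may assume that it contains all stops of at least one request, so it meets every row. Let $X_i$ be the set of leaves whose copy in row $i$ lies on the network. By Lemmas 1(b) and 6,
$$\|f_{X_i}\|_d\le \frac DN+\frac{2C\ell}N\le\frac{3C\ell}N .$$
The fraction of requests with all stops on the network is $\mathbb E\prod_if_{X_i}$. By Hölder's inequality, this is at most $\prod_i\|f_{X_i}\|_d$. □

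### The Lower Bounds

Combining the two cases gives our main result.

**Theorem 1.** *Assume the SSEH. For every $d\ge2$, there is a constant $c_d>0$ such that, for every sufficiently large fixed $m$, the $d$-RSAP with $m$ vehicles is NP-hard to approximate within $c_d\,m^{1-1/d}$. This holds in the Euclidean plane with one depot, both for $n=mk$ and for $n<mk$.*

*Proof.* In the YES case, Lemma 2 gives $\mathrm{OPT}\le KN$.

In the NO case, suppose that vehicle $u$ serves $x_un$ requests. Then $x_u\le1/m$ and $\sum_ux_u=1$. By Lemma 7, the total length is at least
$$\frac N{3C}\sum_ux_u^{1/d}\ \ge\ \frac N{3C}\,m^{1-1/d}\sum_ux_u\ =\ \frac N{3C}\,m^{1-1/d}. \tag{9}$$
As $C$ and $K$ depend only on $d$, this proves the claim for $n=mk$.

The bound (9) holds for any number of vehicles of capacity $k$. For $n<mk$, we can therefore run the reduction with $m-1$ in place of $m$ and add one vehicle at the depot. □

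**Remark 1.** *Extra resources do not remove the gap. If the algorithm may use any number of vehicles at any locations, each of capacity $\alpha k$ with $\alpha\ge1$, then (9) decreases only by the factor $\alpha^{1-1/d}$.*

The *latency* of a request is the distance that its vehicle travels up to its drop-off.

**Theorem 2.** *Assume the SSEH. There is a constant $c>0$ such that, for every sufficiently large fixed integer $m$, the following problems are NP-hard to approximate within $c\sqrt m$ on instances in the Euclidean plane with $n/k=m$:*

1. *the non-preemptive DaRP with $n$ requests and capacity $k$;*
2. *Steiner $k$-forest with $n$ pairs;*
3. *the RSAP with $m$ vehicles and the objective of minimizing total latency.*

*Proof.* We use Algorithm 1 with $d=2$, and put $\ell_0=N/(3C\sqrt m)$.

For the DaRP, concatenating the routes of Lemma 2 gives a tour of length at most $KN$ in the YES case. In the NO case, cut any feasible tour into pieces of length $\ell_0$, the last possibly shorter. By Lemma 7, at most $k$ requests are both picked up and delivered within one piece. At most $k$ further requests are on board at its end. Thus each piece has at most $2k$ pickups, and the tour has length at least $(m/2-1)\ell_0=\Omega(N\sqrt m)$.

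For Steiner $k$-forest, the shortest route of Lemma 2 connects $k$ pairs at cost at most $KN/m$. In the NO case, suppose the components of a feasible forest connect $x_1n,x_2n,\dots$ pairs. By Lemma 7, its length is at least $\frac N{3C}\sum_i\sqrt{x_i}\ge\ell_0$.

For latency, Lemma 2 gives a total of at most $kKN$. In the NO case, the $i$-th drop-off of any vehicle has latency at least $\frac N{3C}\sqrt{i/n}$. Summing over $i\in[k]$ and over the $m$ vehicles gives $\Omega(kN\sqrt m)$. □

## An Algorithm for Both Cases

We now match Theorem 1. Our algorithm, GRID, follows the plan of Zhao, Xiao, and Su (2026): it computes a forest, forms groups within its components, and matches the groups to vehicles. The forest for $n=mk$ and the matching argument are theirs. We replace their splitting step by a $d$-dimensional grid, and handle $n<mk$ by enumeration.

We use the following result of Goemans and Williamson (1995). Consider a family of vertex sets with a polynomial-time membership test that contains the empty set and is closed under complements and disjoint unions. Then a lightest forest whose components all belong to the family can be approximated within factor 2 in polynomial time.

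For a vehicle $u$ and a group $G$ of requests, define
$$c(u,G)=\min_{(x_1,\dots,x_d)\in G}\Big(w(u,x_1)+\sum_{i=1}^{d-1}w(x_i,x_{i+1})\Big).$$

The details are given in Algorithm 2.

> **Algorithm 2: GRID**
>
> **Input:** A $d$-RSAP instance.
> **Output:** A feasible solution.
>
> 1. If $n=mk$, the only candidate $\mathcal F$ is a 2-approximate lightest forest on the stops in which each component consists of whole requests, their number being a multiple of $k$.
> 2. If $n<mk$, let $\mathcal F_0$ be the union of a 2-approximate lightest forest joining the stops of each request and a lightest forest joining each stop to some vehicle. For every set of at most $m-1$ pairs of components of $\mathcal F_0$, form a candidate $\mathcal F$ by adding a shortest edge for each pair.
> 3. For each candidate $\mathcal F$, perform Lines 4–7.
> 4. For each component $B$ with $n_B>0$ requests, double and shortcut a spanning tree to obtain a path through its stops, of length $\Lambda\le2w(B)$. Let $q=\lceil n_B/k\rceil$, and divide the path into $\gamma=\lfloor q^{1/d}\rfloor$ intervals of equal length.
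> 5. Place each request of $B$ in the cell of $[\gamma]^d$ given by the intervals of its stops. Order the cells along a Hamiltonian path of this grid. In this order, cut the requests into $q$ groups of size $k$, the last possibly smaller.
> 6. Find a matching of all groups to distinct vehicles with minimum $c$-cost. Discard the candidate if none exists.
> 7. For each matched pair $(u,G)$, follow the route $u,x_1,\dots,x_d$ that attains $c(u,G)$. At each $x_i$, insert a round trip along the path of Line 4 that visits the $i$-th stops of all requests in $G$.
> 8. Return the cheapest solution found.

**Lemma 8.** *Some candidate $\mathcal F$ has $w(\mathcal F)\le4\,\mathrm{OPT}$ and admits a matching of $c$-cost at most $(4d+1)\,\mathrm{OPT}$.*

*Proof.* Fix an optimal solution. If $n=mk$, its routes give a feasible forest for Line 1, so $w(\mathcal F)\le2\,\mathrm{OPT}$.

If $n<mk$, its routes are feasible for both forest problems in Line 2, so $w(\mathcal F_0)\le3\,\mathrm{OPT}$. Call two components of $\mathcal F_0$ adjacent if an optimal route has an edge between them. Choose the candidate given by a spanning forest of this adjacency graph. The added edges weigh at most $\mathrm{OPT}$, and every optimal route now lies within one component of $\mathcal F$.

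Call a group *full* if it has $k$ requests. For a full group $G$, let $z(u,G)$ be the fraction of $G$ that $u$ serves in the optimal solution. These values sum to 1 at each full group and to at most 1 at each vehicle. Whenever $z(u,G)>0$, the cost $c(u,G)$ is at most the length of the optimal route of $u$.

Thus $z$ is a fractional matching of cost at most $\mathrm{OPT}$. By integrality of the bipartite matching polytope (Schrijver 2003), its support contains a matching of all full groups with no larger cost.

If $n=mk$, all groups are full. Otherwise, this matching stays within components, and each component $B$ contains at least $\lceil n_B/k\rceil$ vehicles. Its only possible non-full group can therefore take an unused vehicle of $B$, at cost at most $d\,w(B)$. These costs add up to at most $4d\,\mathrm{OPT}$. □

**Lemma 9.** *The round trips in Line 7 have total length at most $8(d+1)\lceil n/k\rceil^{1-1/d}\,w(\mathcal F)$.*

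*Proof.* Fix a component $B$. Suppose the first and last cells of a group $G$ are $t_G$ steps apart on the Hamiltonian path. Each step changes one coordinate by one. Hence the $d$ stretches of the path that $G$ needs consist of at most $d+t_G$ intervals in total.

Since $\sum_Gt_G\le\gamma^d\le q$ and $\gamma\ge q^{1/d}/2$, the round trips in $B$ have length at most
$$2(d+1)\,q\,\frac\Lambda\gamma\le8(d+1)\,q^{1-1/d}\,w(B).$$
Summing over the components proves the lemma. □

Every component of $\mathcal F_0$ contains a vehicle, so Line 2 creates $m^{\mathcal O(m)}$ candidates. The second forest in that line is a minimum spanning tree after contracting the vehicles. Lemmas 8 and 9 now give the following result.

**Theorem 3.** *For the $d$-RSAP in any metric, GRID achieves the approximation ratio $32(d+1)\lceil n/k\rceil^{1-1/d}+4d+1$. Its running time is polynomial if $n=mk$, and $m^{\mathcal O(m)}$ times a polynomial if $n<mk$.*

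Since $\lceil n/k\rceil\le m$, Theorems 1 and 3 match.

**Theorem 4.** *Assume the SSEH and $\mathrm P\ne\mathrm{NP}$. For fixed $d\ge2$ and a fixed number $m$ of vehicles, the best polynomial-time approximation ratio for the $d$-RSAP is $\Theta_d(m^{1-1/d})$. This holds for both $n=mk$ and $n<mk$, in the Euclidean plane as well as in general metrics. For the RSAP, the ratio is $\Theta(\sqrt m)$.*

## Conclusion and Discussion

Under the SSEH, we have determined up to a constant factor how the approximability of trip-vehicle assignment depends on the fleet size. The algorithm of Zhao, Xiao, and Su (2026) already attains the optimal order for $n=mk$, and restricting the locations to the plane does not change that order.

Three questions remain open. First, our constants $c_d$ are extremely small, so the result is asymptotic and gives no information about small fleets. Second, we do not know whether $\mathrm P\ne\mathrm{NP}$ alone implies the lower bound. Third, our instances have $k\gg m$, and they leave open the best ratio when the capacity and the fleet size are polynomially related.
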